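# Universal Imitation Beyond the Computable

Claude

*Autonomous unpublished manuscript*

Ortega's universal imitator samples its actions from a Solomonoff mixture and excludes them from the evidence. It can be taught any computable behavior. We ask what it can be taught if it is also given *scratch slots*: turns that the world never demonstrates and never grades. We show that it can then be taught exactly the limit-computable stochastic functions, with finite cumulative divergence, although every hypothesis remains an ordinary program. The agent's unscored samples write Chaitin's Ω into the transcript at a linear rate, and its hypotheses read it back. We also prove that this rate is optimal. For computable budgets $g(n)\ge\log(n+1)$, a sequence can be taught with $O(g(n))$ scratch tokens if and only if it can be computed from $O(g(n))$ digits of Ω. Consequently, $\Theta(\log n)$ scratch tokens are necessary and sufficient for the first $n$ instances of the halting problem, and a constant number per step suffices to imitate an ε-optimal AIXI with finitely many mistakes.

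**Keywords:** Solomonoff induction, universal imitation, causal interventions, limit computability, Chaitin's Ω.

## 1. Introduction

Universal learning is usually understood to stop at the computable. A Bayesian mixture learns what its hypotheses can express, and Solomonoff's hypotheses are programs [19]. The universal imitator of Ortega [17] fits this picture. A gate decides at random whether the teacher or the agent fills each action slot, and the agent updates only on what the world writes. It can be taught every computable stochastic function with finite cumulative divergence [17, Corollary 5].

The imitator nevertheless differs from a passive predictor in an important way. Its outputs enter the transcript, where every hypothesis can read them, yet no hypothesis is charged for failing to predict them. Moreover, these outputs come from an uncomputable distribution. *Can the agent learn more by reading what it has written?*

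**Thinking as unscored action.** To isolate the question, we give the agent occasional turns of its own. Nothing is demonstrated in these scratch slots, and the teacher ignores their contents. The prior, the update rule and the sampling rule are unchanged.

The obstacle is that the agent cannot be trained to use these slots well, because they produce no evidence. Most of what it writes there may be useless forever. But the absence of evidence also means that no way of filling them is ever ruled out. A useful rule keeps a fixed share of the posterior, and we show that a fixed share is enough.

**Contributions.**

- **Information from interventions:** After $j$ scratch tokens, the transcript determines Ω with expected error $e^{-\lambda j}$ up to a constant factor, whatever the teacher does (Lemma 2).
- **The exact range of imitation:** A stochastic function can be taught under a computable protocol if and only if it is limit computable (Theorem 5).
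- **The cost in interventions:** Up to constant factors and an additive logarithm, the number of scratch tokens needed for a sequence equals the number of digits of Ω needed to compute it. With boundedly many tokens, only computable sequences are learned (Theorem 6, Corollary 7).
- **Uncomputable teachers:** We obtain tight budgets for the halting problem and for Ω, and a linear budget for ε-optimal AIXI (Corollary 8).

## 2. Setup and the Universal Prior

Fix a finite alphabet Σ containing $0,1,\#,\texttt{!},\texttt{?}$. We write $K$ for prefix complexity and $\log$ for the natural logarithm.

**Generators.** As in [17], a *generator* is a lower-semicomputable one-step rule $\nu(x\mid h)$, for $x\in\Sigma$ and $h\in\Sigma^*$, with $\sum_x\nu(x\mid h)\le1$. The chain rule defines $\nu(z\mid h)$ for strings $z$. Fix an effective listing $(\nu_p)$ of all generators and positive lower-semicomputable weights with $\sum_p w(p)\le1$.

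We need one property of description-length weights.

**Assumption 1** (Closure under rewriting)**.** For every uniformly lower-semicomputable family of generators $(\nu'_p)$ there is $c\in(0,1]$ such that, for every nonnegative function $F$ of a generator,

$$\sum_p w(p)F(\nu_p)\ \ge\ c\sum_p w(p)F(\nu'_p).\tag{1}$$

This holds whenever there is an injection $p\mapsto p'$ with $\nu_{p'}=\nu'_p$ and $w(p')\ge c\,w(p)$. It therefore holds for $w(p)=2^{-K(p)}$ with a standard listing, and for $w(p)=2^{-|p|}$ in a universal self-delimiting language.

**The halting probability.** Let Ω be the halting probability of a universal prefix machine [3]. Write $\Omega_{1:k}$ for its first $k$ binary digits and $\Omega[s]$ for a computable nondecreasing rational approximation with $\Omega[0]=0$. We use three classical facts, all proved in [6].

*Completeness.* Ω is Turing equivalent to the halting problem. We call a function *limit computable* if it can be computed to any precision with oracle Ω.

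*Randomness.* We have $K(\Omega_{1:k})\ge k-O(1)$. It follows that for some $b>0$,

$$|\Omega-i2^{-k}|\ \ge\ b\,4^{-k}\qquad\text{for all integers } i \text{ and } k\ge1.\tag{2}$$

Indeed, if the distance is below $2^{-2k-d}$, then $i,k,d$ and a sign determine $\Omega_{1:2k+d}$. This description has $k+O(\log(k+d+1))$ bits, so $d$ is bounded.

*Solovay completeness.* For each lower-semicomputable real β there are a constant $C$ and an algorithm that maps every rational $q<\Omega$ to a rational $q'<\beta$ with $\beta-q'\le C(\Omega-q)$.

Now let $\alpha_i\in[0,1]$ have uniformly computable nondecreasing approximations $\alpha_i[s]\ge0$. Apply this fact to $\beta=\sum_i\alpha_i/(i(i+1))$, and wait until the approximated sum exceeds $q'$. From $\Omega_{1:m}$ we thus compute a stage $s$ with

$$\alpha_i-\alpha_i[s]\ \le\ C\,i(i+1)\,2^{-m}\qquad\text{for all } i.\tag{3}$$

## 3. Interaction Systems with Scratch Slots

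**Definition 1** (Protocol)**.** A *cue* is a binary string followed by $\texttt{!}$ or $\texttt{?}$. A *protocol* is a total computable map from transcripts to cues. Starting from the empty transcript, the world writes the prescribed cue, a slot is filled, and the process repeats.

- The marker $\texttt{!}$ opens a *scratch slot*. The agent fills it with a token from $\mathcal Z=(\Sigma\setminus\{\#\})^*\#$.
- The marker $\texttt{?}$ opens an *answer slot*, which holds one symbol. At the $n$-th such slot, the gate draws an independent bit $\gamma_n\sim\mathrm{Bernoulli}(\rho_n)$. The agent writes $y_n$ if $\gamma_n=1$. Otherwise the *teacher* writes $y_n\sim\mu(\cdot\mid y_{<n})$.

The $\rho_n$ form a computable sequence of rationals in $[0,\rho]$, with $\rho<1$. The teacher is any family of probability distributions $\mu(\cdot\mid y_{<n})$ on Σ. A protocol has *schedule* $N$ if exactly $N(n)$ scratch slots precede the $n$-th answer slot on every run.

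Cues can carry prompts. The markers allow any transcript to be parsed without knowing the protocol.

### 3.1. Beliefs and actions

Let $\hat h$ be the transcript $h$ with its agent-written positions marked. Generators see only $h$. The interventional likelihood $L_\nu(\hat h)$ is the product of the probabilities that ν assigns at the *world-written* positions. Define

$$M(\hat h)=\sum_p w(p)L_{\nu_p}(\hat h),\qquad M(\hat hz)=\sum_p w(p)L_{\nu_p}(\hat h)\,\nu_p(z\mid h),\qquad M(z\mid\hat h)=\frac{M(\hat hz)}{M(\hat h)}.$$

The first two quantities are positive and lower semicomputable. When the world writes $z$, the mass $M(\hat h)$ becomes $M(\hat hz)$. When the agent writes, the mass is unchanged.

In both kinds of slot the agent samples from $M(\cdot\mid\hat h)$, which is the action rule of [17]. As there, the missing mass is an explicit stop outcome. We must specify how a run continues after a stop: the slot is recorded as the blank token $\#$.

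**Definition 2** (Learning)**.** Let $\hat h_n$ be the history when the $n$-th answer slot opens, and put

$$D_n=\sum_{a}\mu(a\mid y_{<n})\log\frac{\mu(a\mid y_{<n})}{M(a\mid\hat h_n)}.$$

The agent *learns* μ under a protocol if there are almost surely infinitely many answer slots and $\sum_n\mathbb E[D_n]<\infty$.

The expected divergence on the agent's own answers is $\sum_n\rho_n\mathbb E[D_n]$. For a constant positive gate probability, Definition 2 is therefore the criterion of [17]. When the target is a single symbol $a$, the agent misses it with probability at most $1-M(a\mid\hat h_n)\le D_n$. Learning then implies finitely many mistakes in expectation.

## 4. Universal Imitation with Scratch Slots

### 4.1. What scratch tokens reveal

We first show that no rule for filling scratch slots can lose its influence.

**Lemma 1** (Persistence)**.** *For every generator κ there is $c\in(0,1]$, independent of the protocol and the teacher, such that at every scratch slot*

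$$M(z\mid\hat h)\ \ge\ c\,\kappa(z\mid h)\qquad\text{for all } z\in\mathcal Z.$$

*Proof.* Let $\nu'_p$ follow κ inside scratch slots and $\nu_p$ elsewhere. Scratch positions are unscored, so $L_{\nu'_p}(\hat h)=L_{\nu_p}(\hat h)$. Applying (1) to $F(\nu)=L_\nu(\hat h)\nu(z\mid h)$ gives $M(\hat hz)\ge c\,M(\hat h)\kappa(z\mid h)$. □

We apply this to a rule that waits for the approximation of Ω to advance and then records how long it waited. The rule must guess how large an advance is still possible. It does so by enlarging its guess after a success and shrinking it after a failure.

**Lemma 2** (Estimating Ω)**.** *There are $\lambda>0$ and rationals $\omega_j$, computable from the transcript through the $j$-th scratch token, such that for every protocol and teacher,*

$$\mathbb E\big[\,|\Omega-\omega_j|\cdot\mathbf 1\{\text{scratch slot } j\text{ occurs}\}\big]\ \le\ 3e^{-\lambda j}.\tag{4}$$

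*Proof. Construction.* Let $\omega_j=\Omega[t_j]$, where $t_j$ is the length of the transcript through the $j$-th scratch token and $t_0=0$. For $\delta=2^{-k}$, define step sizes by $\sigma_0=1$ and

$$\sigma_{j+1}=\begin{cases}\tfrac54\sigma_j&\text{if }\omega_{j+1}>\omega_j+\sigma_j\quad\text{(success)},\\ \sigma_j/(1+\delta)&\text{otherwise}\quad\text{(failure)}.\end{cases}$$

For every $k$, these are computable from the transcript.

In scratch slot $j+1$, the generator κ first writes $0$. Having written $0^k$, it writes $1$ with probability $1/(k+1)$ and $0$ otherwise. After $0^k1$, it sets $\delta=2^{-k}$ and searches for the least $s\ge1$ with $\Omega[s]>\omega_j+\sigma_j$. If the search ends, it completes the token to $0^k1^s\#$. This is a lower-semicomputable one-step rule, and the completed token has probability $1/(k(k+1))$.

Take $c$ from Lemma 1, and fix $k$ so large that $c/(k(k+1))\ge8\delta$. In particular $\delta\le1/8$. Put $\Delta_j=\Omega-\omega_j>0$. If $\Delta_j>\sigma_j$, the search ends and its token forces $t_{j+1}\ge s$. In that case, success has conditional probability at least $8\delta$.

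*Contraction.* Consider

$$V_j=\Delta_j^2/\sigma_j+2\sigma_j=\sigma_j(x^2+2),\qquad x=\Delta_j/\sigma_j.$$

We have $V_0\le3$ and $V_j\ge\Delta_j$. A success requires $x>1$ and gives $\Delta_{j+1}<\Delta_j-\sigma_j$. Hence

$$V_{j+1}\le\sigma_j\big(\tfrac45(x-1)^2+\tfrac52\big)\le\sigma_j\big(\tfrac56(x^2-1)+\tfrac52\big)=\tfrac56V_j.$$

After a failure, $\Delta_{j+1}\le\Delta_j$ gives

$$V_{j+1}\le\sigma_j\Big((1+\delta)x^2+\frac2{1+\delta}\Big)\le(1+\delta)V_j.$$

If $x>1$, the conditional expectation of $V_{j+1}/V_j$ is therefore at most $1+\delta-8\delta/6=1-\delta/3$. If $x\le1$, failure is certain, and

$$\frac{V_{j+1}}{V_j}\le\frac{1+\delta}3+\frac2{3(1+\delta)}\le1-\frac\delta3+\frac{2\delta^2}3\le1-\frac\delta4.$$

Set $V_j=0$ if slot $j$ never occurs. Induction gives $\mathbb E[V_j]\le3(1-\delta/4)^j$, which proves (4) with $\lambda=\delta/4$. □

**Lemma 3** (Reading digits)**.** *Let $R=\lceil(\log8)/\lambda\rceil$, and let $B_k$ be the first $k$ binary digits of $\omega_{Rk}$. Then*

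$$\Pr(B_k\text{ is defined and }B_k\ne\Omega_{1:k})\ \le\ C_12^{-k},\qquad C_1=3/b.$$

*Proof.* If the digits differ, a multiple of $2^{-k}$ lies between $\omega_{Rk}$ and Ω. By (2), the two numbers are then at least $b4^{-k}$ apart. Apply Markov's inequality to (4). □

### 4.2. From scratch tokens to behavioral convergence

Put $\epsilon_n=(n+1)^{-2}$. An oracle machine Φ *describes* μ if $\Phi^\Omega(y_{<n})$ always returns a rational probability vector within $\epsilon_n/|\Sigma|$ of $\mu(\cdot\mid y_{<n})$ in each coordinate. Every limit-computable teacher has a description. With a finite string as its oracle, Φ diverges if it reads past the end.

Let $k_n=\lfloor j_n/R\rfloor$, where $j_n$ counts the scratch slots before the $n$-th answer slot.

**Lemma 4** (Bound on actions)**.** *Let Φ describe μ. Suppose that almost surely there are infinitely many answer slots, and that at each of them:*

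- *(a) $k_n\ge2\log_2(n+1)$;*
- *(b) if $B_{k_n}=\Omega_{1:k_n}$, then $\Phi^{B_{k_n}}(y_{<n})$ halts.*

*Then the agent learns μ. More precisely, there is a generator $\nu_p$, built from Φ and the protocol, such that*

$$\sum_n(1-\rho_n)\,\mathbb E[D_n]\ \le\ \log\frac1{w(p)}+C_0,\tag{5}$$

*where $C_0$ depends only on Σ and the prior.*

*Proof.* The generator $\nu_p$ writes the protocol's cues with probability one. At the $n$-th answer slot, it gives each symbol mass $\epsilon_n/|\Sigma|$ and runs $\Phi^{B_{k_n}}(y_{<n})$. If this returns a probability vector $v$, it adds the mass $(1-\epsilon_n)v$. In scratch slots it writes blanks. Since $B_{k_n}$ is read from the transcript, $\nu_p$ is an ordinary generator and uses no oracle.

Let $d_n$ be defined like $D_n$, with $\nu_p(\cdot\mid h_n)$ in place of $M(\cdot\mid\hat h_n)$. We always have $d_n\le\log(|\Sigma|/\epsilon_n)$. If $B_{k_n}$ is correct, then (b) gives $\nu_p\ge(1-\epsilon_n)\mu$ in each coordinate, so $d_n\le2\epsilon_n$. By (a) and Lemma 3,

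$$\Pr(B_{k_n}\text{ is incorrect})\le\sum_{k\ge2\log_2(n+1)}C_12^{-k}\le2C_1\epsilon_n.$$

Therefore

$$\sum_n\mathbb E[d_n]\le\sum_n\Big(2\epsilon_n+2C_1\epsilon_n\log\frac{|\Sigma|}{\epsilon_n}\Big)=:C_0<\infty.$$

Let $\hat h$ end with the $m$-th answer. Factor $M(\hat h)$ chronologically and drop the initial mass and the cue factors, each of which is at most one. This gives

$$\prod_{n\le m:\,\gamma_n=0}M(y_n\mid\hat h_n)\ \ge\ M(\hat h)\ \ge\ w(p)\prod_{n\le m:\,\gamma_n=0}\nu_p(y_n\mid h_n).$$

Divide by the corresponding product for μ, then take logarithms and expectations. Because $\gamma_n$ is independent of $\hat h_n$,

$$\sum_{n\le m}(1-\rho_n)\mathbb E[D_n]\le\log\frac1{w(p)}+\sum_{n\le m}(1-\rho_n)\mathbb E[d_n].$$

Letting $m\to\infty$ proves (5). □

The expected divergence on the agent's own answers is thus at most $\frac{\rho}{1-\rho}\big(\log\frac1{w(p)}+C_0\big)$. This has the form of [17, Theorem 3], although the teacher may now lie outside the hypothesis class.

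### 4.3. Universal imitation of limit-computable functions

Fix a computable sequence $(u_n)$ that lists every binary prompt infinitely often. A *stochastic function* $f$ assigns to each prompt $u$ a distribution $f(\cdot\mid u)$ on Σ. It defines the teacher $\mu(\cdot\mid y_{<n})=f(\cdot\mid u_n)$.

**Theorem 5** (The range of universal imitation)**.** *Every limit-computable teacher is learned under some protocol. A stochastic function is learned under some protocol if and only if it is limit computable.*

*Proof. Sufficiency.* Let Φ describe the teacher. Suppose $n-1$ answers and $j$ scratch tokens have been written, and put $k=\lfloor j/R\rfloor$. The protocol opens an answer slot if $k\ge2\log_2(n+1)$ and $\Phi^{B_k}(y_{<n})$ halts within $k$ steps. Otherwise it opens a scratch slot. This rule is computable and ensures (a) and (b).

By Lemma 3 and Borel–Cantelli, almost surely only finitely many $B_k$ are incorrect. On such a run the protocol cannot open scratch slots forever, since $\Phi^\Omega(y_{<n})$ halts after reading finitely many digits. Lemma 4 therefore applies.

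*Necessity.* Suppose $f$ is learned. Let $P$ be the law of the marked transcript. Define a second law $Q$ by replacing each teacher draw with a draw from the agent's distribution, still marked as evidence. The law $Q$ does not involve $f$, and it is computable from Ω. The chain rule gives $D_{\mathrm{KL}}(P\|Q)\le\sum_n\mathbb E[D_n]<\infty$, so $P\ll Q$.

Consider the estimator that, on input $(u,a,i)$, reads a marked transcript and returns the frequency of $a$ among the first $T(u,i)$ demonstrations for $u$. Under $P$, each prompt has infinitely many independent demonstrations. By Hoeffding's inequality and a union bound, we can choose a computable $T$ so that the following event $E$ has $P(E)\ge1/2$: every estimate is defined and lies within $2^{-i}$ of $f(a\mid u)$.

It follows that $Q(E)>0$. By Lévy's zero–one law, some finite history $\hat g$ has $Q(E\mid\hat g)>0.9$. Fix it as a constant.

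Given $(u,a,i)$, use Ω to search for finitely many incompatible extensions of $\hat g$ with two properties. Their total conditional $Q$-probability exceeds $1/2$, and the estimator halts on all of them with values in one interval of length $2^{1-i}$. Such extensions exist because $Q(E\mid\hat g)>0.9$. Any such collection meets $E$, so each of its values is within $3\cdot2^{-i}$ of $f(a\mid u)$. Hence $f$ is computable from Ω. □

### 4.4. How many interventions are needed

We now consider a teacher that answers with a fixed sequence $y^*$. The next theorem places no restriction on token lengths. It shows that even a very long scratch token is worth only a bounded number of digits.

**Theorem 6** (Lower bound)**.** *Suppose $y^*$ is learned under a protocol with schedule $N$. Then:*

1. *$K(y^*_{1:n}\mid n)=O(N(n)+1)$. In particular, $y^*$ is computable if $N$ is bounded.*
2. *One algorithm computes each $y^*_n$ from the first $O(N(n)+\log(n+1))$ digits of Ω.*

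*Proof. The mixture keeps positive mass.* Let $\nu'_p$ write the protocol's cues with probability one and follow $\nu_p$ elsewhere. Let $M'$ be the mixture of the $\nu'_p$ with weights $w(p)$. Along every run we have $M\le M'$, and (1) gives $M\ge cM'$.

Apply (1) also to $F(\nu)=L_\nu(\hat h_n)\big(1-\nu(y^*_n\mid h_n)\big)$. Together with $M\le M'$, this yields

$$1-M'(y^*_n\mid\hat h_n)\ \le\ \frac{1-M(y^*_n\mid\hat h_n)}c\ \le\ \frac{D_n}c.$$

The mass $M'$ changes only at demonstrated answers, where it is multiplied by $M'(y^*_n\mid\hat h_n)>0$. Since $\sum_nD_n<\infty$ almost surely, it has a positive limit. Thus $M(\hat h)$ decreases almost surely to some $Z>0$. We also have $M(\hat h_ny^*_n)\to Z$, and only finitely many answers are wrong.

*Answers can be recognized.* For a rational $\ell\in(0,1)$ and a history $\hat g_0$ with $M(\hat g_0)<2\ell$, let $G$ be the event that the run extends $\hat g_0$ and that from then on

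$$M(\hat h)>\ell,\qquad M(\hat h_ny^*_n)>\ell,\qquad y_n=y^*_n.$$

Almost every run lies in one of these countably many events, as we see by taking $\ell\in(Z/2,Z)$. One of them therefore has positive probability. By Lévy's zero–one law, we may extend $\hat g_0$ so that $\Pr(G\mid\hat g_0)>0.9$.

Fix $\ell$ and $\hat g_0$, and condition on $\hat g_0$ from now on. The finitely many earlier values of $y^*$ are treated as constants.

At any later answer slot, $\sum_aM(\hat ha)<2\ell$. So at most one symbol satisfies $M(\hat ha)>\ell$, and we call it the *leading* symbol. If it exists, it can be found by approximating $M$ from below. On $G$, every answer is the leading symbol.

*Comparison with a semimeasure.* For an extension $\hat h$ of $\hat g_0$ that follows the protocol, let $W(\hat h)$ be a product with one factor for each slot filled since $\hat g_0$:

- An answer slot contributes the probability of its gate bit if it holds the leading symbol, and zero otherwise.
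- A scratch slot opened at $\hat g$ and filled with $z$ contributes $\frac12\big(M(\hat gz)+\mathbf 1\{z=\#\}\big)$.

The function $W$ is lower semicomputable, and the possible factors at each slot sum to at most one. On $G$, the true probability of a scratch token $z$ is at most $M(\hat gz)/\ell+\mathbf 1\{z=\#\}$. Hence every prefix $\hat h$ of a run in $G$, up to the $n$-th answer, satisfies

$$\Pr(\hat h)\ \le\ (2/\ell)^{N(n)}\,W(\hat h).\tag{6}$$

Sum $W$ over the histories that end with the $n$-th answer, grouping them by their answer strings. Given $n$, this is a lower-semicomputable discrete semimeasure. By (6), it gives the correct string mass at least $0.9(\ell/2)^{N(n)}$. The conditional coding theorem [14] proves the complexity bound. The last assertion of part 1 is the theorem that a sequence with bounded $K(y^*_{1:n}\mid n)$ is computable [15].

*Simulation from Ω.* Let $M_s$ and $W_s$ be computable, finitely supported, nondecreasing rational approximations of $M$ and $W$. Define

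$$\alpha_n=\frac1{2N(n)+1}\sum_{\hat g}W(\hat g)\Big(M(\hat g)+\sum_{z\in\mathcal Z}M(\hat gz)\Big),$$

where $\hat g$ ranges over the extensions of $\hat g_0$ at which one of the first $N(n)$ scratch slots opens. Then $\alpha_n\in[0,1]$. Substituting $M_s$ and $W_s$ gives approximations $\alpha_n[s]$. Put

$$e_s(\hat g)=M(\hat g)-M_s(\hat g)+\sum_z\big(M(\hat gz)-M_s(\hat gz)\big).$$

By (3), $O(N(n)+\log(n+1))$ digits of Ω yield a stage $s$ with

$$\sum_{\hat g}W(\hat g)e_s(\hat g)\ \le\ (2N(n)+1)(\alpha_n-\alpha_n[s])\ \le\ 0.1\,\ell\,(\ell/2)^{N(n)}.\tag{7}$$

Now simulate the run from $\hat g_0$. Draw the gate bits from their true distributions, and fill each answer slot with its leading symbol. At a scratch slot, draw $z$ with probability $M_s(\hat gz)/d$, where

$$d=\max\Big\{\ell,\ M_s(\hat g),\ \sum_zM_s(\hat gz)\Big\},$$

and give the remaining mass to the blank.

On $G$ we have $M_s(\hat g)\le d\le M(\hat g)$. The total variation distance between the simulated and true scratch distributions is therefore at most

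$$\sum_z\Big|\frac{M_s(\hat gz)}d-\frac{M(\hat gz)}{M(\hat g)}\Big|\ \le\ \frac{M(\hat g)-d+\sum_z\big(M(\hat gz)-M_s(\hat gz)\big)}{M(\hat g)}\ \le\ \frac{e_s(\hat g)}\ell.$$

Couple the two runs slot by slot. By (6) and (7), the probability that $G$ holds and the runs separate before the $n$-th answer is at most $0.1$. So the simulation outputs $y^*_n$ with probability above $0.8$.

Given $s$, the simulation uses no oracle, and its output probabilities are lower semicomputable. We recover $y^*_n$ by waiting for one of them to exceed $1/2$. □

**Corollary 7** (Scratch tokens and digits of Ω)**.** *Let $g$ be a computable nondecreasing integer function with $g(n)\ge\log(n+1)$. A sequence $y^*$ is learned under some schedule $N=O(g)$ if and only if $y^*_n$ is uniformly computable from the first $O(g(n))$ digits of Ω.*

*Proof.* Necessity is Theorem 6. Conversely, suppose $Cg(n)$ digits suffice, with $C$ an integer. Apply Lemma 4 with $N(n)=R\max\{Cg(n),\lceil2\log_2(n+1)\rceil\}$. □

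### 4.5. Three teachers

**Corollary 8.**

1. *Let $y^*_n$ indicate whether the $n$-th binary string, in length-lexicographic order, is a halting program of the universal prefix machine. This sequence is learned with a schedule $N(n)=O(\log n)$, and every successful schedule has $\liminf_n N(n)/\log n>0$.*
2. *The digits of Ω are learned with a schedule $N(n)=O(n)$, and every successful schedule has $\liminf_n N(n)/n>0$.*
3. *Fix action and percept sets contained in Σ, rational rewards in $[0,1]$, a rational discount $\beta\in(0,1)$, and $\varepsilon>0$. There is an ε-optimal AIXI policy that the agent learns in every computable environment, using a constant number of scratch slots per step and making finitely many mistakes in expectation.*

*Proof.* For part 1, apply (3) with $\alpha_n=y^*_n$. It shows that $O(\log(n+1))$ digits determine $y^*_n$, so Corollary 7 applies. Conversely, for $n=2^{m+1}-1$, the string $y^*_{1:n}$ lets us list all strings of complexity at most $m$ and then print a different one. Thus $K(y^*_{1:n}\mid n)\ge m-O(\log m)$. Theorem 6 and the monotonicity of $N$ give the lower bound.

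Part 2 follows in the same way from $K(\Omega_{1:n})\ge n-O(1)$.

For part 3, let ξ be AIXI's lower-semicomputable mixture of environments [9]. Use the recursive value function of [11], which for an action–percept history $x$ is

$$Q(x,a)=\sum_e\xi(e\mid x,a)\Big(r(e)+\beta\max_{a'}Q(xae,a')\Big).$$

Both $\xi(x)$ and $(1-\beta)\xi(x)Q(x,a)$ lie in $[0,1]$ and are uniformly lower semicomputable. For the latter, this holds because it is an increasing limit of finite sums and maxima of nonnegative multiples of values of ξ.

Histories of length $n$ have indices $2^{O(n)}$. They also have $\xi(x)\ge2^{-O(n)}$, because ξ dominates the environment with uniform percepts. By (3), $O(n)$ digits of Ω therefore compute every $Q(x,a)$ to within $\varepsilon(1-\beta)/4$. The policy that is greedy for these estimates loses at most $\varepsilon(1-\beta)/2$ per decision, so it is ε-optimal.

Let odd answer slots carry the actions of this policy. Let even slots carry the environment's percepts, with $\rho_n=0$. Invalid symbols are read as fixed defaults. Lemma 4 then applies with a linear schedule. □

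### 4.6. Single-symbol scratch tokens

Lemma 2 stores information in the lengths of tokens, and these grow faster than any computable function. For suitable priors, long tokens are unnecessary.

**Proposition 9.** *Suppose each scratch slot holds one symbol, so that $\mathcal Z=\Sigma$. There is a prior satisfying Assumption 1 for which Lemmas 2–4, Theorems 5–6 and Corollaries 7–8 all hold.*

*Proof.* Only Lemma 2 used long tokens, so it suffices to reprove (4).

Let $q(h)$ be a computable rational query, specified below. Let $\nu'_p$ agree with $\nu_p$ outside scratch slots. Inside them, it writes $1$ if $q(h)<\Omega$ and stops otherwise. Form a new prior that gives weight $\eta w(p)$ to $\nu_p$ and $(1-\eta)w(p)$ to $\nu'_p$, where $\eta=1/216$. It satisfies Assumption 1, as we see by applying (1) to each half of a rewritten listing.

The generators $\nu_p$ and $\nu'_p$ always have equal likelihoods. Hence the event that the scratch symbol is $1$ answers the question "is $q(h)<\Omega$?" with conditional error probability at most η.

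Maintain a center ω and a radius σ, both initially $1/2$. In each round, use three slots to query $\omega-\sigma$, $\omega$ and $\omega+\sigma$. If the outer replies place Ω inside the interval, move to the half indicated by the middle reply. Otherwise keep ω and double σ.

With $\Delta=|\Omega-\omega|$, put

$$V=\begin{cases}\sigma&\text{if }\Delta<\sigma,\\ 4\Delta^2/\sigma&\text{otherwise.}\end{cases}$$

Then $V\ge\Delta$, and three correct replies give a new value $V'\le V/2$. For arbitrary replies, put $m=\max\{\sigma,\Delta\}$. The new distance is at most $3m/2$, and the new radius is $\sigma/2$ or $2\sigma$. Hence $V'\le18m^2/\sigma\le18V$.

Each round thus multiplies $\mathbb E[V]$ by at most $\frac12+54\eta=\frac34$. Taking $\omega_j$ to be the center after $\lfloor j/3\rfloor$ rounds proves (4). A center outside $[0,1)$ may be assigned arbitrary digits in Lemma 3. □

## 5. Discussion

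**Why actions must be unscored.** The first-person rule enters the construction through Lemma 1. Consider instead an agent that conditions on its own tokens, with a teacher that always answers $0$. The transcript with blank scratch slots and zero answers is produced by a deterministic generator $\nu_p$. That agent follows this transcript forever with probability at least $w(p)$, so Lemma 2 fails for it. Under the intervention rule, a long run of blanks never becomes evidence that the next token should be blank.

**Where the power comes from.** Exact sampling from $M$, including its stop outcome, is uncomputable. This idealization is already part of [17], but by itself it does not let the agent learn an uncomputable sequence (Theorem 6 with $N=0$). Scratch slots pass information from the sampler to the hypotheses. Demonstrations then select a hypothesis that uses the information correctly.

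**Why the protocol depends on the teacher.** One agent serves all limit-computable teachers, but no one protocol does. Suppose a protocol always yields infinitely many answers. Using Ω and $y^*_{<n}$, we can choose $y^*_n\in\{0,1\}$ with $\mathbb E[M(y^*_n\mid\hat h_n)]<2/3$. This limit-computable teacher has $\mathbb E[D_n]>1/3$ for every $n$. This is the familiar diagonal argument against universal predictors [20].

**Scope of the results.** Answers range over a finite alphabet, and the teacher does not read the scratch tokens. Lemmas 2–4 hold for any sampler that gives each scratch token probability at least $M(z\mid\hat h)$, including a renormalized one. Theorem 6 is proved for the blank convention of Section 3.1. We do not know whether single-symbol scratch tokens suffice for every prior satisfying Assumption 1.

## 6. Related work

**Universal prediction and imitation.** Solomonoff's bound [19] and the imitation guarantees of Cohen, Hutter and Nanda [4] and Ortega [17] assume that the target belongs to the hypothesis class. The intervention posterior is due to Ortega and Braun [18]. The last step of Lemma 4 is Solomonoff's dominance argument combined with Ortega's transfer argument. The new ingredient is that the agent's own actions supply the information that makes a hypothesis accurate.

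**Induction with oracles.** Other approaches reach uncomputable targets by giving the hypotheses an oracle [7], for instance a reflective one [10, 12]. Here the hypothesis class is unchanged. Leike and Hutter [11] proved that ε-optimal AIXI is limit computable, and Corollary 8 uses a quantitative form of their construction.

**Information about Ω.** Barmpalias, Fang and Lewis-Pye [2] give sharp bounds on the digits of Ω needed to compute enumerable sets and reals. Corollary 7 identifies this resource, up to constant factors, with a resource of a learning agent. Levin [13] argues that randomized computation cannot produce substantial information about the halting problem, and our lower bound is in that spirit. The majority arguments in Theorems 5 and 6 go back to de Leeuw, Moore, Shannon and Shapiro [5].

**Search and intermediate tokens.** The step sizes in Lemma 2 adapt the success-based rules of evolution strategies, which have also been analyzed by potential functions [1]. Proposition 9 uses noisy binary search with backtracking [8]. Intermediate tokens are known to increase what transformers can express [16]. Our results concern what a learner can acquire when its intermediate tokens are never trained.

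## 7. Conclusion

Excluding actions from the evidence was introduced to keep an agent from misleading itself. For a universal mixture it has a second effect: the agent's own samples become side information that its hypotheses can use without having to predict it. Scratch slots thereby extend universal imitation from the computable functions to exactly the limit-computable ones. The cost is a constant number of interventions for each digit of Ω that the target requires.
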